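# A Trade-off between Likelihood and Stability in Planted-Partition Fits of Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast methods for fitting block models stop at a local optimum, and the usual explanation is that global maximization is NP-hard in the worst case. We exhibit an obstruction that is present in typical networks. Let a network have $n$ nodes and independent edges, with all edge probabilities within a constant factor of $d/n$. We fit a fixed number $K$ of communities of linear size, using the assortative planted-partition likelihood with given or estimated parameters, or minimum bisection. Suppose that the best cut overfits by at least a sufficiently large constant number of edges per node. Consider any estimator that relabels $s$ nodes on average when one random edge is added, and that comes within $t$ of the maximum with probability at least $1/2$. We prove that $(s+1)(t+1)\ge n/d^{C}$.

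For $d$ above a constant, the overfitting condition holds for slowly varying graphons, including Erdős–Rényi graphs, and for block models with fewer than $K$ blocks. It also holds for balanced planted partitions with signal-to-noise ratio at most $(1-\epsilon)\log d$. In these settings, at bounded degree, one added edge changes a positive fraction of the maximum likelihood partition on average, however ties are broken, and normalized polynomials of degree $o(n)$ find a maximizer with probability $o(1)$. The bounds are informative for $d$ up to a small power of $n$. They are not lower bounds for arbitrary polynomial-time algorithms.

## 1 Introduction

The stochastic block model (SBM; Holland et al., 1983) turns community detection into the maximization of a likelihood over partitions of the nodes. The maximizer serves as a benchmark in statistical theory (Bickel and Chen, 2009), and many algorithms are designed to approximate it.

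On large networks the maximization is replaced by something cheaper. Amini et al. (2013) introduced a pseudo likelihood for this purpose. Wang et al. (2023) separated the row labels from the column labels and obtained a profile-pseudo likelihood algorithm that increases its objective at every iteration. They point out that the limit need not be a global optimum, and they recommend several starting values. Recent work shows that an iterative method can attain the optimal error exponent without a guarantee of global optimality (Liu et al., 2026). This leaves a basic question open. On a typical sparse network, what would it take to reach the maximum of the likelihood?

The answer is known when the model is correct and the signal is strong. Write $d$ for the order of the average degree. In the two-block model, a minimum bisection can be found in polynomial time when the signal-to-noise ratio exceeds $C\log n$ (Boppana, 1987), and even when it exceeds $C\log d$ (Coja-Oghlan, 2006; see also Coja-Oghlan et al., 2017). In practice the model is only an approximation and the number of communities is uncertain. There, numerical and heuristic studies find many competing partitions that overfit and react strongly to perturbations (Karrer et al., 2008; Good et al., 2010; Zhang and Moore, 2014).

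In this article we prove that, for planted-partition criteria, overfitting forces instability. We assume independent edges with comparable probabilities, and we fit $K$ communities of linear size. We do not assume that the network follows a block model. The only other condition is that the best cut of the observed network beats the best cut of its expectation by $C_0n$ edges, where $C_0$ is a constant. Under this condition, sensitivity to one edge and distance from the maximum cannot both be small. Their product is at least $n$ divided by a power of $d$, and this holds for every estimator, including one that knows the true edge probabilities.

We verify the condition, for large $d$, in three situations: memberships that vary slowly and continuously, too many fitted communities, and a correct model with signal-to-noise ratio below $(1-\epsilon)\log d$. In the first two, the signal-to-noise ratio can be of order $d$. Thus a strong signal does not protect the maximum likelihood partition when the model is misspecified in these ways.

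The closest earlier results concern disorder chaos and stable algorithms. Chaos has been proved for mean-field spin glasses (Chatterjee, 2009; Chen et al., 2018) and for some diluted models of large connectivity (Chen and Panchenko, 2018). Those results resample a number of interactions that grows with the system, whereas we add one edge at a fixed degree. Stability has been used to rule out low-degree algorithms by Gamarnik et al. (2024), Huang and Sellke (2025) and Gong et al. (2026). Their arguments use an overlap gap, a gapped local optimum or an isolated solution. Bhamidi et al. (2026) use an overlap gap for modularity in the SBM to show that certain local dynamics are slow. We assume none of these properties. For minimum bisection no overlap gap is expected at large degree, and in its absence local algorithms are asymptotically near-optimal on random regular graphs (El Alaoui et al., 2023). To our knowledge, linear sensitivity to one edge was not previously established even for minimum bisection of an Erdős–Rényi graph of large fixed degree.

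Two ideas in the proof have earlier sources. The identity between overfitting and response to a new observation is a form of the covariance identity of Efron (2004). The idea that a ground state cannot have too many easily moved nodes goes back to Palmer and Pond (1979), and it is related to the zero-temperature cavity method (Mézard and Parisi, 2003). Le Doussal et al. (2012) predicted macroscopic rearrangements of mean-field ground states.

Section 2 defines the criteria, the sensitivity and the measure of overfitting. Section 3 states the trade-off and the models to which it applies. Section 4 treats polynomial and local algorithms, and Section 5 discusses limitations. Proofs are in the supplementary material.

## 2 Likelihood, Stability and Optimism

Let $A$ be a symmetric adjacency matrix with zero diagonal. Its entries $A_{ij}\sim\text{Bernoulli}(P_{ij})$, $i<j$, are independent. Fix $K\ge2$, $\alpha\in(0,1/K)$ and $M\ge1$. Our first assumption is the following.

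**(A)** For some $p$, we have $p/M\le P_{ij}\le p$ for all $i\ne j$. We write $d=np$.

A labeling $e\in\{1,\dots,K\}^n$ has group sizes $\nu(e)=(n_1(e),\dots,n_K(e))$. Let $\mathcal Z$ be the set of labelings whose groups all have at least $\alpha n$ nodes, and assume that it is nonempty. Let $\mathcal Z_\nu\subset\mathcal Z$ consist of those with sizes $\nu$. For a symmetric matrix $B$, put
$$
\operatorname{cut}_B(e)=\sum_{i<j}B_{ij}1(e_i\ne e_j),\qquad |B|=\sum_{i<j}B_{ij}.
$$

We consider two kinds of criteria $\ell_A$ on $\mathcal Z$, and set $\ell_A=-\infty$ elsewhere. The first is
$$
\ell_A(e)=-\operatorname{cut}_A(e)+\Psi(\nu(e)). \tag{F}
$$
Here $\Psi$ is any symmetric function with values in $\mathbb R\cup\{-\infty\}$ that is finite somewhere on $\mathcal Z$. After rescaling, (F) includes the planted-partition log likelihood with any given within-group probability larger than the between-group probability. It also includes minimum bisection and minimum $K$-section.

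The second criterion is the profile log likelihood
$$
\ell_A(e)=\max_{0\le q_0\le q_1\le1}\ \sum_{i<j}\{A_{ij}\log q_{ij}+(1-A_{ij})\log(1-q_{ij})\}, \tag{P}
$$
where $q_{ij}=q_1$ if $e_i=e_j$ and $q_{ij}=q_0$ otherwise. The planted-partition family is the one in the consistency theory of Wang et al. (2023).

Let $\operatorname{dist}(e,e')$ be the Hamming distance minimized over permutations of the labels. An estimator $\hat e(A)$ may depend on $P$ and on auxiliary randomness independent of $A$. Write $A+ij$ for the network with the edge $ij$ set to be present. The *sensitivity* of $\hat e$ is
$$
s=\mathbb E\operatorname{dist}\{\hat e(A),\hat e(A+ij)\},
$$
where the pair $ij$ is uniform and both runs use the same auxiliary randomness. This is a version of the average sensitivity of Varma and Yoshida (2021).

Finally, we measure overfitting by the *optimism*
$$
\Gamma=\min_\nu\Big\{\min_{e\in\mathcal Z_\nu}\operatorname{cut}_P(e)-\mathbb E\min_{e\in\mathcal Z_\nu}\operatorname{cut}_A(e)\Big\},
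$$
where $\nu$ ranges over the size vectors of labelings in $\mathcal Z$. It is the number of edges gained by adapting the partition to the noise. Our second assumption is the following.

**(B)** $\Gamma\ge C_0n$.

## 3 Instability Results

**Theorem 1.** *There are positive constants $C_0,C_1,c_1$, depending only on $K,\alpha,M$, with the following property. Assume (A) and (B), and let $\ell_A$ be given by (F) or (P). Then every estimator $\hat e$ with sensitivity $s$ satisfies, for every $t\ge0$,*
$$
\mathbb P\Big\{\ell_A(\hat e)\ge\max_e\ell_A(e)-t\Big\}\le d^{C_1}\left\{\frac{(s+1)(t+1)}{n}\right\}^{c_1}.
$$

The proof is in Section A1. The bound does not depend on $\Psi$. For bounded $d$, the probability tends to zero whenever $(s+1)(t+1)=o(n)$. For $d=n^{o(1)}$, it tends to zero whenever $(s+1)(t+1)\le n^{1-\epsilon}$.

The argument has three parts. First, if a near-maximizer is stable, its overfitting equals the probability $\rho$ that a new edge pulls its endpoints into one group. Thus $\rho\ge C_0/d$. Second, the nodes that can be moved cheaply form a fraction of order $\rho$. Third, an edge between two such nodes tends to make them move together. These binding edges have average degree of order $d\rho$, so for large $C_0$ they form a large connected set. That set moves as a whole at bounded cost, which contradicts stability.

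The next theorem identifies networks that satisfy (B).

**Theorem 2.** *There are constants $\theta_0>0$ and $d_0$, depending only on $K,\alpha,M$ and, in case (iii), on $\epsilon\in(0,1)$, such that (B) holds in each of the following cases when $d\ge d_0$ and $n\ge d^2$.*

*(i) $P_{ij}=pW(i/n,j/n)$, where $W:[0,1]^2\to[1/M,1]$ is symmetric and $\theta_0$-Lipschitz in each argument.*

*(ii) $P$ satisfies (A) and is a block model with at most $K-1$ blocks. The block sizes and the connectivity matrix are otherwise arbitrary.*

*(iii) There are $K$ blocks of size $m=n/K$, with edge probabilities $a/m$ within blocks and $b/m$ between blocks, where $a\ge b>0$, $d=Ka$ and*
$$
\frac{(a-b)^2}{a+b}\le(1-\epsilon)\log d .
$$
*In this case (A) holds with $M=2$.*

The proof is in Section A2. Case (i) contains the Erdős–Rényi graph. It also contains $W(x,y)=1-\theta(x+y-2xy)$ for a small constant $\theta$. This is a two-community mixed membership model with evenly spread memberships, and its signal-to-noise ratio is of order $\theta^2d$.

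Case (ii) shows that fitting one community too many causes instability at any signal strength allowed by (A). In case (iii), the ratio $(a-b)^2/(a+b)$ is the quantity that Wang et al. (2023) require to exceed $C\log n$ for strong consistency. For $K=2$, the range in (iii) is within a constant factor of the range where Coja-Oghlan (2006) computes a minimum bisection.

**Corollary 1.** *Assume (A) and (B). If an estimator comes within $t$ of the maximum of (F) or (P) with probability at least $1/2$, then $(s+1)(t+1)\ge n/d^{C}$, where $C=C(K,\alpha,M)$. In particular, every rule for selecting an exact maximizer has $s\ge n/d^{C}-1$.*

Some condition such as (B) is needed. Above the exact recovery threshold of the two-block model, the true partition is a minimum bisection with high probability (Abbe et al., 2016). The estimator that outputs it has $s=0$.

## 4 Extensions

Theorem 1 yields lower bounds for two classes of algorithms. Both are proved in Section A3.

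Let $f(A)\in\mathbb R^{n\times K}$ have entries that are polynomials in $A$. The coefficients may depend on $P$ and on auxiliary randomness. We say that $f$ *outputs* $e$ if $f_{ie_i}\ge f_{il}+1$ for every $i$ and every $l\ne e_i$.

**Corollary 2.** *Assume (A) and (B). Suppose that $f$ has degree at most $r\ge1$ and that $\mathbb E\|f\|_F^2\le\beta n$ with $\beta\ge1$. The probability that $f$ outputs a labeling within $t$ of the maximum of (F) or (P) is at most*
$$
d^{C}\{(t+1)\sqrt{\beta r/n}\}^{c_1},\qquad C=C(K,\alpha,M).
$$

For bounded $d$ and $\beta$, polynomials of degree $o(n)$ therefore find a maximizer with probability $o(1)$. This is strong low-degree hardness in the terminology of Huang and Sellke (2025).

Call an estimator *$T$-local* if the label of each node is determined by the network within distance $T$ of that node and by auxiliary randomness. Iterative label updates are local when the parameters and the community-size terms are held fixed and the starting value is local.

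**Corollary 3.** *Assume (A) and (B). If a $T$-local estimator comes within $t$ of the maximum of (F) or (P) with probability at least $1/2$, then $t+1\ge n/d^{T+C}$, where $C=C(K,\alpha,M)$.*

Exact maximization by a local method thus requires a radius of at least $\log n/\log d-C$.

## 5 Discussion

Under (A) and (B), a procedure with a reproducible output must leave some likelihood unclaimed. If its sensitivity and the degree are bounded, the amount is of order $n$. This supports judging fast methods by their statistical error, as Wang et al. (2023) do, and not by their distance from the maximum. There is no conflict with consistency, since a fraction $d^{-C}$ of unstable labels is compatible with a small error rate.

The results have four limitations. First, they concern planted-partition criteria with groups of linear size. We have not proved them for the profile-pseudo likelihood objective itself, for an unrestricted $K\times K$ fitted matrix, or for degree-corrected criteria. In those cases a new edge does not act as a simple cut penalty. Second, a polynomial-time algorithm need not be stable, so we do not prove computational hardness in general. Third, the constants are not optimized, and the bounds say nothing for dense networks. Fourth, we do not show that (B) is necessary or that the product $(s+1)(t+1)$ is the optimal form of the trade-off.

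## References

Abbe, E., Bandeira, A. S., and Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory* 62, 471–487.

Amini, A. A., Chen, A., Bickel, P. J., and Levina, E. (2013). Pseudo-likelihood methods for community detection in large sparse networks. *Ann. Statist.* 41, 2097–2122.

Bhamidi, S., Gamarnik, D., van der Hofstad, R., Litvak, N., Prałat, P., Skerman, F., and Tousinejad, Y. (2026). The stochastic block model has the overlap graph property for modularity. arXiv:2605.10911.

Bickel, P. J. and Chen, A. (2009). A nonparametric view of network models and Newman–Girvan and other modularities. *PNAS* 106, 21068–21073.

Boppana, R. B. (1987). Eigenvalues and graph bisection: an average-case analysis. *Proc. FOCS*, 280–285.

Chatterjee, S. (2009). Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.

Chen, W.-K., Handschy, M., and Lerman, G. (2018). On the energy landscape of the mixed even $p$-spin model. *Probab. Theory Related Fields* 171, 53–95.

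Chen, W.-K. and Panchenko, D. (2018). Disorder chaos in some diluted spin glass models. *Ann. Appl. Probab.* 28, 1356–1378.

Coja-Oghlan, A. (2006). A spectral heuristic for bisecting random graphs. *Random Structures Algorithms* 29, 351–398.

Coja-Oghlan, A., Cooley, O., Kang, M., and Skubch, K. (2017). The minimum bisection in the planted bisection model. *Theory of Computing* 13. arXiv:1505.02985.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *J. Amer. Statist. Assoc.* 99, 619–632.

El Alaoui, A., Montanari, A., and Sellke, M. (2023). Local algorithms for maximum cut and minimum bisection on locally treelike regular graphs of large degree. *Random Structures Algorithms* 63, 689–715.

Gamarnik, D., Jagannath, A., and Wein, A. S. (2024). Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics. *SIAM J. Comput.* 53, 1–46.

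Gong, S., Huang, B., Li, S., and Sellke, M. (2026). Stable algorithms cannot reliably find isolated perceptron solutions. arXiv:2604.00328.

Good, B. H., de Montjoye, Y.-A., and Clauset, A. (2010). Performance of modularity maximization in practical contexts. *Phys. Rev. E* 81, 046106.

Holland, P. W., Laskey, K. B., and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* 5, 109–137.

Huang, B. and Sellke, M. (2025). Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.

Karrer, B., Levina, E., and Newman, M. E. J. (2008). Robustness of community structure in networks. *Phys. Rev. E* 77, 046119.

Le Doussal, P., Müller, M., and Wiese, K. J. (2012). Equilibrium avalanches in spin glasses. *Phys. Rev. B* 85, 214402.

Liu, B., Wang, J., and Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.

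Mézard, M. and Parisi, G. (2003). The cavity method at zero temperature. *J. Stat. Phys.* 111, 1–34.

Palmer, R. G. and Pond, C. M. (1979). Internal field distributions in model spin glasses. *J. Phys. F* 9, 1451.

Varma, N. and Yoshida, Y. (2021). Average sensitivity of graph algorithms. *Proc. SODA*, 684–703.

Wang, J., Zhang, J., Liu, B., Zhu, J., and Guo, J. (2023). Fast network community detection with profile-pseudo likelihood methods. *J. Amer. Statist. Assoc.* 118, 1359–1372. arXiv:2011.00647.

Zhang, P. and Moore, C. (2014). Scalable detection of statistically significant communities and hierarchies, using message passing for modularity. *PNAS* 111, 18144–18149.

---

# Supplementary Materials

## A1 Proof of Theorem 1

Constants $c,C$ depend only on $K,\alpha,M$. They do not depend on $C_0$, which is chosen at the end. Since $\Gamma\le|P|\le nd/2$, assumption (B) gives $d\ge2C_0$, so $d$ may be taken large. We fix the auxiliary randomness. The general case then follows by Jensen's inequality, because we may take $c_1\le1$.

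Put $\zeta=(s+1)(t+1)/n$. Call a number *negligible* if it is at most $d^C\zeta^c$ in absolute value. We must show that the probability in the theorem is negligible. We may assume that $\zeta\le d^{-C'}$ for any fixed $C'$, since otherwise the claim is trivial. Each negligible quantity below can therefore be made smaller than any given power of $1/d$. As $\zeta\ge1/n$, both $1/n$ and $p$ are negligible.

### A1.1 Regular networks

Let $\mathcal E$ be the event that the following hold.

- **(E1)** $|\operatorname{cut}_A(e)-\operatorname{cut}_P(e)|\le Cn\sqrt d$ for all $e$, and $\big||A|-|P|\big|\le n$.
- **(E2)** Every set of $k\le n/d^4$ nodes spans at most $2k$ edges.
- **(E3)** $\sum_i\deg(i)^2\le3nd^2$, and at most $n/d^2$ nodes have degree above $2d$.
- **(E4)** $\min_{\mathcal Z_\nu}\operatorname{cut}_A\le\mathbb E\min_{\mathcal Z_\nu}\operatorname{cut}_A+n$ for every $\nu$.

The probability of $\mathcal E^c$ is negligible. For (E1), use Bernstein's inequality and a union bound over $K^n$ labelings. Property (E2) fails with probability at most
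$$
\sum_{k\le n/d^4}(en/k)^k(ekp/4)^{2k}\le Cd^2/n.
$$
The two statistics in (E3) have means at most $2nd^2$ and $ne^{-d/3}$. Their variances are at most $nd^C$ by the Efron–Stein inequality, so Chebyshev's inequality applies. For (E4), the edge-exposure martingale has increments at most one and total conditional variance at most $nd/2$. Freedman's inequality bounds the failure probability by $n^Ke^{-n/(2d)}$.

### A1.2 A regularized maximizer

Set $L=(t+1)\zeta^{-1/4}$ and $R=(s+1)\zeta^{-1/4}$. Then $LR=n\zeta^{1/2}$ and $L,R\le n\zeta^{3/4}$. Define
$$
\Phi_A(e)=\ell_A(e)-\frac{\operatorname{dist}\{e,\hat e(A)\}}R,\qquad g(A)=\max\ell_A-\max\Phi_A,\qquad \chi(A)=1_{\mathcal E}\Big(1-\frac{g(A)}L\Big)_+ .
$$
If $\hat e$ is within $t$ of the maximum, then $g\le t\le L/2$. It is therefore enough to prove that $\mathbb E\chi$ is negligible.

Let $\sigma=\sigma(A)$ maximize $\Phi_A$, with ties broken by a fixed rule. In case (F), put $w=1$. In case (P), put $w=\operatorname{logit}q_1-\operatorname{logit}q_0$, where $q_0,q_1$ are the fitted values at $\sigma$. When $\chi(A)>0$, define the *cost* of a labeling and the normalized overfitting of $\sigma$ by
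$$
D_A(e)=\frac{\Phi_A(\sigma)-\Phi_A(e)}w,\qquad \omega(A)=\frac1\Lambda\sum_{i\ne j}(A_{ij}-P_{ij})1(\sigma_i=\sigma_j),
$$
where $\Lambda=2|P|$.

**Lemma 1.** *Suppose that $\chi(A)>0$. Then $1/(4d^2)\le w\le C$ and $C_0/d\le\omega\le C/\sqrt d$. Every $e$ with $D_A(e)\le10$ is within distance $2n\zeta^{1/2}$ of $\hat e(A)$.*

*Proof.* If $\Phi_A(e)\ge\max\Phi_A-L$, then $\Phi_A(e)\ge\max\ell_A-2L$. Hence
$$
\operatorname{dist}\{e,\hat e(A)\}\le2LR,\qquad \ell_A(e)\ge\max\ell_A-2L. \tag{S1}
$$
In case (P), (E1) shows that all fitted probabilities on $\mathcal Z$ lie in $[p/(2M),2p]$. Thus $w\le C$. The last assertion follows from (S1), since $10w\le L$.

Let $e^\circ$ minimize $\operatorname{cut}_A$ among labelings with the sizes $\nu$ of $\sigma$. We next bound $w$ from below in case (P). Let $\ell_0$ be the log likelihood of the fit with one common probability $\bar q=|A|/\binom n2$. Let $N_0$ be the number of between-group pairs for the sizes $\nu$. Averaging over all labelings with these sizes gives $\min_{\mathcal Z_\nu}\operatorname{cut}_P\le N_0|P|/\binom n2$. By (B), (E1) and (E4), it follows that $\operatorname{cut}_A(e^\circ)\le N_0\bar q-n$.

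The Bernoulli divergence satisfies $\mathrm{KL}(x\|y)\ge(y-x)^2/(2y)$ for $x\le y$. Therefore
$$
\ell_A(e^\circ)-\ell_0\ge \frac{n^2}{2N_0\bar q}\ge\frac n{2d}.
$$
By (S1), $\ell_A(\sigma)-\ell_0\ge n/(4d)$. For fixed sizes and fixed $|A|$, criterion (P) is a convex function of the number of within-group edges. It equals $\ell_0$ at zero and has slope $w$ at $\sigma$. Thus $n/(4d)\le w|A|\le wnd$, which gives $w\ge1/(4d^2)$.

In both cases, (S1) and convexity now give $\operatorname{cut}_A(\sigma)-\operatorname{cut}_A(e^\circ)\le2L/w\le n$. Using (B), (E1) and (E4) again,
$$
\sum_{i<j}(A_{ij}-P_{ij})1(\sigma_i=\sigma_j)=|A|-|P|+\operatorname{cut}_P(\sigma)-\operatorname{cut}_A(\sigma)\ge(C_0-3)n .
$$
Since $\Lambda\le nd$, we obtain $\omega\ge C_0/d$ for $C_0\ge6$. The upper bound follows from (E1). ∎

Call a step $A\to A'=A+ij$ *regular* if $A_{ij}=0$, both networks belong to $\mathcal E$, and $\operatorname{dist}\{\hat e(A),\hat e(A')\}\le R\zeta^{1/8}$. Call it *good* if in addition $\chi(A)>0$ and $\chi(A')>0$.

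**Lemma 2.** *A regular step satisfies $|\chi(A')-\chi(A)|\le C/L$. For a good step there is a number $\delta$ such that*
$$
\big|D_{A'}(e)-D_A(e)-1(e_i\ne e_j)+\delta\big|\le\xi\quad\text{whenever }\min\{D_A(e),D_{A'}(e)\}\le10, \tag{S2}
$$
*where $\xi$ is a fixed negligible number.*

*Proof.* In case (F), $\ell_{A'}(e)-\ell_A(e)=-1(e_i\neq e_j)$. In case (P), this difference lies between the logits of the probabilities fitted to the pair $ij$ under $(A,e)$ and under $(A',e)$. In either case its oscillation over $e$ is at most $C$. The penalty changes by at most $\zeta^{1/8}$. Thus $|g(A')-g(A)|\le C$, which proves the first claim.

For a good step, every $e$ in (S2) is within distance $5n\zeta^{1/2}$ of $\sigma(A)$, by Lemma 1. By (E3) and the Cauchy–Schwarz inequality, a set of that many nodes meets at most $C\zeta^{1/4}nd$ edges. In case (P), the fitted logits of all these labelings, under $A$ or $A'$, therefore agree up to $C\zeta^{1/4}$. In both cases there is a number $b_0$, not depending on $e$, with
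$$
\Phi_{A'}(e)-\Phi_A(e)=b_0-w(A)1(e_i\ne e_j)+O(\zeta^{1/8}).
$$
Also $w(A')/w(A)=1+O(d^2\zeta^{1/4})$. Subtracting the two maxima and dividing by $w(A)\ge1/(4d^2)$ gives (S2). ∎

Write $\sigma'=\sigma(A')$. Applying (S2) to $\sigma'$ and to a general $e$ gives, up to errors of size $\xi$,
$$
\delta=D_A(\sigma')+1(\sigma'_i\ne\sigma'_j),\qquad \delta\le D_A(e)+1(e_i\ne e_j)\quad\text{for all }e. \tag{S3}
$$
In particular $-\xi\le\delta\le1+\xi$. Moreover, if some $e$ joins $i$ and $j$ at cost at most $0.6$, then $\sigma'$ joins them.

All labelings compared below lie within distance $Cn\zeta^{1/2}$ of one another and have groups of size at least $\alpha n$. Their groups can therefore be matched in a unique and consistent way, and we always use matched names. For a node $i$ and a label $l\neq\sigma_i$, define
$$
\kappa_i^l(A)=\min\{D_A(e):e_i=l,\ D_A(e)\le10\},\qquad \kappa_i=\min_{l\ne\sigma_i}\kappa_i^l,\qquad \gamma_i^l=(1-\kappa_i^l)_+ ,
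$$
where $\min\emptyset=\infty$. Let $N_x(A)$ be the fraction of nodes with $\kappa_i\le x$. Quantities attached to a network with $\chi=0$, or to a step that is not good, are set to zero.

### A1.3 Adding a few random edges

**Lemma 3.** *Let $F$ be a fixed forest whose vertices are placed at independent uniform nodes. Let $u$ list at most one vertex from each component, where isolated vertices count as components. If $0\le f\le1$ and $\mathbb Ef(A,u)$ is negligible, then $\mathbb Ef(A+F,u)$ is negligible.*

*Proof.* Discard the event, of negligible probability, that two vertices coincide or that an edge of $F$ is already present. On the remaining event, the law of $(A+F,u)$ has a density with respect to the law of $(A,u)$. At $(B,u)$ this density is at most
$$
(M/d)^{|F|}\,n^{-k}\,\#\{\text{embeddings of $F$ in $B$ that extend }u\}, \tag{S4}
$$
where $|F|$ is the number of edges and $k$ is the number of components with no listed vertex. The embeddings of a rooted component are bounded by a fixed power of the size of a ball of fixed radius. The second moment of (S4) is therefore at most $d^C$. Apply the Cauchy–Schwarz inequality. ∎

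We only use forests with at most four edges. An event is *typical* if its complement has negligible probability under the weight $\chi(A)$. We write $U\lessapprox V$ if typically $U-V$ is at most a negligible number, and $U\approx V$ if this holds in both directions. For bounded variables, $U\lessapprox V$ is equivalent to $\mathbb E\chi(U-V)_+$ being negligible. The symbol $\mathrm{negl}$ denotes a negligible term.

A *probe* is an ordered pair $(i,j)$ chosen with probability $P_{ij}/\Lambda$. Its law is within a constant factor of the uniform law, so statements about typical uniform pairs also hold for probes. Independence of the edges gives, for every function $G$,
$$
\mathbb E\,\frac1\Lambda\sum_{i\ne j}A_{ij}G(A,i,j)=\mathbb E\,G(A+ij,i,j), \tag{S5}
$$
where $(i,j)$ on the right is a probe.

By Markov's inequality and Lemma 3, a uniform step is regular outside an event of negligible probability. Lemmas 1–3 then give the following facts for any network $B$ built from $A$ in the constructions below.

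- **(T1)** $\mathbb E|\chi(B)-\chi(A)|$ is negligible, and every step is typically good.
- **(T2)** Let $\tau$ be a labeling of cost at most $10$ in $B$, and let $j$ be a uniform node independent of $(A,B,\tau)$. Then typically $\tau_j=\sigma_j(B)=\sigma_j(A)$.
- **(T3)** Let $u$ be one of the nodes of the construction, and let $ij$ be a uniform pair independent of $(B,u)$. Then typically $\sigma_u(B+ij)=\sigma_u(B)$.

Fact (T2) holds because the labelings differ on a negligible fraction of nodes. Fact (T3) holds for the same reason when $B=A$ and $u$ is uniform, and Lemma 3 transfers it to the general case.

Call a bounded statistic $U$ *steady* if $U(A+ij)\approx U(A)$ for a uniform pair. By Lemma 3, the same relation then holds along every step of our constructions. Lipschitz functions of steady statistics are steady. The statistic $\omega$ is steady, by the edge count in the proof of Lemma 2.

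We now introduce three kinds of steps $B\to B+ij$.

- The step is *active* if the label of $i$ or of $j$ changes.
- It is a *repair* if $\sigma(B)$ separates $i$ and $j$ while $\sigma(B+ij)$ joins them.
- It is a *$(k,l)$-conversion*, with $k\ne l$, if the label of $i$ changes from $k$ to $l$ and the label of $j$ is $l$ both before and after. We denote its indicator by $I_{kl}(B;i,j)$.

Given $A$, let $\rho(A)$ and $\rho_{kl}(A)$ be the probabilities that a probe is a repair and a $(k,l)$-conversion, respectively. Put
$$
Q_{kl}(A)=\mathbb E\{I_{kl}(A;i,j)\gamma_i^l(A)\mid A\},\qquad Q=\sum_{k\ne l}Q_{kl}.
$$
Finally, take independent uniform nodes $i,j_1,j_2,j_3$ and set $A_0=A$ and $A_r=A_{r-1}+ij_r$. Let $\rho_\star(A)$ be the conditional probability that at least one of these three steps is active.

Each of $\rho$, $\rho_{kl}$ and $\rho_\star$ averages a function of the labels of a few nodes, before and after edges among them are added. By (T3), an independent extra edge typically changes none of these labels. So all three statistics are steady. We do not claim that $Q_{kl}$ or $N_x$ is steady.

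### A1.4 Overfitting and cheaply moved nodes

**Lemma 4.** *We have $\rho\approx\omega$. In particular, $C_0/d\lessapprox\rho\lessapprox C/\sqrt d$.*

*Proof.* Let $U$ be steady, let $(i,j)$ be a probe, and write $J(B)=1\{\sigma_i(B)=\sigma_j(B)\}$. By (S5) and (T1),
$$
\mathbb E\chi U\omega=\mathbb E(\chi UJ)(A+ij)-\mathbb E(\chi UJ)(A)=\mathbb E\,\chi U\{J(A+ij)-J(A)\}+\mathrm{negl}.
$$
By (S3), a pair that is joined before a good step is joined after it. So the right side equals $\mathbb E\chi U\rho+\mathrm{negl}$. Taking $U=\rho-\omega$ shows that $\mathbb E\chi(\rho-\omega)^2$ is negligible. ∎

**Lemma 5.** *We have $N_2\lessapprox C\rho$ and $\mathbb E\chi\rho^2\le C\,\mathbb E\chi Q^2+\mathrm{negl}$.*

*Proof.* We proceed in four steps.

*Step 1: $N_{0.6}\lessapprox C\rho$.* Suppose that $\kappa_i^l\le0.6$, and let $\tau$ attain this cost. The other endpoint $j$ of a probe has label $l$ with conditional probability at least $c$. By (T2), $\tau$ then typically joins $i$ and $j$. By (S3), the probe is a repair.

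*Step 2: $N_2\lessapprox C\rho_\star$.* Suppose that $D_A(\tau)\le2$ and $\tau_i=l\ne\sigma_i$. With probability at least $\alpha^3$, all of $j_1,j_2,j_3$ have label $l$. Typically $\tau_{j_r}=\sigma_{j_r}(A_{r-1})=l$ for each $r$. If no step is active, then $\sigma(A_r)$ separates $i$ and $j_r$ for every $r$, so each step has $\delta\ge1-\xi$. But $\tau$ joins all three pairs. Then (S2) gives $D_{A_3}(\tau)\le-1+6\xi$, which is impossible.

*Step 3: for every steady $W\ge0$,*
$$
\mathbb E\chi W\rho_\star\le C\,\mathbb E\chi WN_{0.6}+4d^{-2}\,\mathbb E\chi W+\mathrm{negl}. \tag{S6}
$$
For a good step $B\to B'$, (S2) gives $D_B(\sigma(B'))+D_{B'}(\sigma(B))\le1+2\xi$. So if an endpoint $u$ changes its label, then $\kappa_u(B)\le0.6$ or $\kappa_u(B')\le0.6$. An active step among the three thus produces $r\in\{0,1,2,3\}$ and $u\in\{i,j_1,j_2,j_3\}$ with $\kappa_u(A_r)\le0.6$.

By (E3), the event that one of the four nodes has degree above $2d$ in $A$ contributes at most $4d^{-2}\mathbb E\chi W$. Off this event, only embeddings through nodes of degree at most $2d+3$ need to be counted in (S4). The density of $(A_r,u)$ is then at most $C$. Replacing $(\chi W)(A)$ by $(\chi W)(A_r)$ and changing the measure gives (S6).

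*Step 4: conclusion.* By Lemma 4, $4d^{-2}\lessapprox\rho$. Step 1 and (S6) therefore give $\mathbb E\chi W(\rho_\star-C\rho)\le\mathrm{negl}$ for a suitable $C$. Taking $W=(\rho_\star-C\rho)_+$ yields $\rho_\star\lessapprox C\rho$. By Step 2, $N_2\lessapprox C\rho$. Lemma 4 now shows that typically $N_2\le\alpha/2$.

Return to the situation of Step 1. With conditional probability at least $c$, the node $j$ has label $l$ and also $\kappa_j>2$. By (S3), $D_A(\sigma')\lessapprox0.6$, so $j$ keeps its label. The probe is then a $(\sigma_i,l)$-conversion with $\gamma_i^l\ge0.4$. Hence $N_{0.6}\lessapprox CQ$.

Every repair is active, so $\rho\le C\rho_\star$. Apply (S6) with $W=\rho$. Its second term can be absorbed into the left side, because $\rho\gtrapprox C_0/d$ and $d$ is large. This gives
$$
\mathbb E\chi\rho^2\le C\,\mathbb E\chi\rho Q+\mathrm{negl}.
$$
The inequality $C\rho Q\le\rho^2/2+C^2Q^2/2$ finishes the proof. ∎

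### A1.5 Edges that bind their endpoints

Define the counterpart of $\rho_{kl}$ for edges that are already present:
$$
\rho^*_{kl}(A)=\frac1\Lambda\sum_{i\ne j}A_{ij}I_{kl}(A-ij;i,j).
$$
It is bounded by $2$ on $\mathcal E$. Every expression below is summed over $k\ne l$, and so does not depend on how the groups are named.

**Lemma 6.** *The quantity $\mathbb E\chi\sum_{k\ne l}(\rho^*_{kl}-\rho_{kl})^2$ is negligible.*

*Proof.* By (S5), for any bounded statistics $V_{kl}$,
$$
\mathbb E\chi\sum\rho^*_{kl}V_{kl}=\mathbb E\,\chi(A)\sum I_{kl}(A;i,j)V_{kl}(A+ij)+\mathrm{negl}. \tag{S7}
$$
Since $\rho_{kl}$ is steady, this gives $\mathbb E\chi\sum\rho^*_{kl}\rho_{kl}=\mathbb E\chi\sum\rho_{kl}^2+\mathrm{negl}$.

Next take two independent probes and apply (S5) twice. Coinciding pairs contribute a negligible amount, so
$$
\mathbb E\chi\sum(\rho^*_{kl})^2=\mathbb E\,\chi(A)\sum I_{kl}(A+i'j';i,j)\,I_{kl}(A+ij;i',j')+\mathrm{negl}.
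$$
By (T3), each indicator is typically unchanged when the other probe is removed from its first argument. The right side is thus also $\mathbb E\chi\sum\rho_{kl}^2+\mathrm{negl}$. Expanding the square proves the lemma. ∎

**Lemma 7.** *We have $\mathbb E\chi Q^2\le(C/d)\,\mathbb E\chi N_2+\mathrm{negl}$.*

*Proof.* Let $\chi(B)>0$ and $x\in[0,2]$. Call an edge of $B$ *$(x,l)$-binding* if every labeling of cost at most $x$ puts both or neither of its endpoints in group $l$, and both possibilities occur. Let $\lambda(B;i,i')$ be the sum over $l$ of the Lebesgue measure of the set of $x\in[0,2]$ for which $ii'$ is $(x,l)$-binding.

*Upper bound.* Fix $x$ and $l$, and consider a connected component of the graph of $(x,l)$-binding edges. One labeling of cost at most $x$ puts the whole component in group $l$, and another puts all of it outside. By Lemma 1, the component has at most $4n\zeta^{1/2}\le n/d^4$ nodes. Each of its nodes has $\kappa\le2$. By (E2), there are at most $2nN_2(B)$ binding edges in total. Therefore
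$$
\frac1\Lambda\sum_{i\ne i'}B_{ii'}\lambda(B;i,i')\le\frac Cd\,N_2(B).
$$
Let $(i,j)$ and $(i',j')$ be independent probes. The law of $(i,i')$ is at most a constant times that of a probe. So (S5) and (T1) give
$$
\mathbb E\,\chi(A)\lambda(A+ii';i,i')\le\frac Cd\,\mathbb E\chi N_2+\mathrm{negl}. \tag{S8}
$$

*Lower bound.* First consider one $(k,l)$-conversion $B\to B+ij$. The first relation in (S3) gives $\kappa_i^l(B)\lessapprox\delta$. By (T2), a labeling that attains $\kappa_i^l(B)$ typically gives $j$ the label $l$. The second relation in (S3) then gives the reverse inequality. Since $\delta\lessapprox1$,
$$
\delta\approx\kappa_i^l(B)\approx1-\gamma_i^l(B). \tag{S9}
$$

Now suppose that both probes are $(k,l)$-conversions for $A$. Write
$$
\gamma_1=\gamma_i^l(A),\qquad\gamma_2=\gamma_{i'}^l(A),\qquad\gamma_3=\gamma_{i'}^l(A+ij).
$$
By (T3), $(i',j')$ is typically also a $(k,l)$-conversion for $A+ij$, and $\tau=\sigma(A+ij+i'j')$ gives all four nodes the label $l$. Two applications of (S2), together with (S9), yield
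$$
D_A(\tau)\approx2-\gamma_1-\gamma_3 .
$$

Consider $B=A+ii'$. Since $\sigma(A)$ gives $i$ and $i'$ the same label $k$, this step has $\delta\approx0$. We have three statements about costs in $B$.

- The labeling $\sigma(A)$ has neither node in group $l$, and its cost is $\approx0$.
- The labeling $\tau$ has both nodes in group $l$, and its cost is $\approx2-\gamma_1-\gamma_3$.
- A labeling with exactly one of them in group $l$ cuts the new edge. Its cost is $\gtrapprox1+\min\{\kappa_i^l(A),\kappa_{i'}^l(A)\}\approx2-\max(\gamma_1,\gamma_2)$.

The edge $ii'$ is therefore $(x,l)$-binding for $x$ between the last two values, up to negligible errors at the ends. Hence
$$
\lambda(B;i,i')\gtrapprox\gamma_1+\gamma_3-\max(\gamma_1,\gamma_2)=\gamma_3-\gamma_2+\min(\gamma_1,\gamma_2)\ge\gamma_3-\gamma_2+\gamma_1\gamma_2 .
$$

Multiply by $\chi(A)I_{kl}(A;i,j)I_{kl}(A;i',j')$, sum over $k\ne l$, and take expectations. The term $\gamma_1\gamma_2$ gives $\mathbb E\chi\sum Q_{kl}^2$. The term $\gamma_2$ gives $\mathbb E\chi\sum\rho_{kl}Q_{kl}$.

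In the term $\gamma_3$, use (T3) to replace $I_{kl}(A;i',j')$ by $I_{kl}(A+ij;i',j')$. Averaging over $(i',j')$ produces $Q_{kl}(A+ij)$. By (S7), this term gives $\mathbb E\chi\sum\rho^*_{kl}Q_{kl}+\mathrm{negl}$. By Lemma 6, the contributions of $\gamma_2$ and $\gamma_3$ cancel up to a negligible error. We conclude that
$$
\mathbb E\,\chi(A)\lambda(A+ii';i,i')\ge\mathbb E\chi\sum Q_{kl}^2-\mathrm{negl}\ge K^{-2}\,\mathbb E\chi Q^2-\mathrm{negl}.
$$
Together with (S8), this proves the lemma. ∎

### A1.6 Completion of the proof

Lemmas 4, 5 and 7 give
$$
\frac{C_0}d\,\mathbb E\chi\rho\le\mathbb E\chi\rho^2+\mathrm{negl}\le\frac Cd\,\mathbb E\chi\rho+\mathrm{negl},
$$
where $C$ does not depend on $C_0$. Choose $C_0\ge2C$, and also large enough for the earlier requirements on $d$. Then $\mathbb E\chi\rho$ is negligible. Since $\rho\gtrapprox C_0/d$, so is $\mathbb E\chi$. This proves Theorem 1. ∎

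## A2 Proof of Theorem 2

Fix $\nu$, and let $e^*$ minimize $\operatorname{cut}_P$ on $\mathcal Z_\nu$. It suffices to construct a random $e'\in\mathcal Z_\nu$ with $\mathbb E\{\operatorname{cut}_A(e^*)-\operatorname{cut}_A(e')\}\ge C_0n$. Note that $n\ge d^2$ implies $p\le1/d$.

Choose sets $T_1$ and $T_2$, each of $h\le\alpha n/8$ nodes, inside two different groups $k$ and $l$ of $e^*$. Let $T=T_1\cup T_2$. For $i\in T$, put
$$
Y_i=\sum_{j\notin T}A_{ij}\{1(e^*_j=l)-1(e^*_j=k)\}.
$$
These variables are independent, with variances between $cd$ and $d$. Let $\Delta_T$ be the largest difference between two values $P_{ij}$ with $i\ne j$ in $T$.

**Lemma 8.** *Suppose that $4h\Delta_T\le\sqrt d$. Suppose also that, for some $u$ and some $\phi$ with $\phi h\ge16$,*
$$
\mathbb P(Y_i\ge u+\sqrt d)\ge\phi\quad(i\in T_1),\qquad \mathbb P(Y_i\le u-\sqrt d)\ge\phi\quad(i\in T_2).
$$
*Then there is a random $e'\in\mathcal Z_\nu$ with $\mathbb E\{\operatorname{cut}_A(e^*)-\operatorname{cut}_A(e')\}\ge\phi h\sqrt d/6$.*

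*Proof.* Let $r=\lfloor\phi h/2\rfloor\ge\phi h/3$. By Chernoff's bound, with probability at least $1/2$, each of $T_1$ and $T_2$ contains $r$ nodes for which the displayed event occurs. In that case, exchange the labels of $r$ such nodes from each set, selected using only the $Y_i$. Otherwise keep $e^*$.

The exchange reduces the number of cut edges between $T$ and its complement by at least $2r\sqrt d$. The edges inside $T$ are independent of the selection. The number of cut pairs inside $T$ is unchanged, and at most $4rh$ pairs change status. So the conditional expectation of the cut inside $T$ rises by at most $4rh\Delta_T\le r\sqrt d$. The expected gain is at least $r\sqrt d/2$. ∎

Suppose now that the nodes of $T$ have similar rows, in the sense that
$$
|P_{ij}-P_{i'j}|\le p/\sqrt d\qquad(i,i'\in T,\ j\ne i,i'). \tag{S10}
$$
Then $\Delta_T\le2p/\sqrt d$, and the means of the $Y_i$ differ by at most $\sqrt d$. Take $u$ to be one of these means. For large $d$, the Berry–Esseen theorem verifies the hypotheses of Lemma 8 with $\phi=c$, provided that $h\ge C$. Thus (S10) gives a gain of at least
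$$
c\,h\sqrt d. \tag{S11}
$$

*Case (i).* Take $\theta_0\le1$ and set $v=\lfloor(n/4)\min\{1,1/(\theta_0\sqrt d)\}\rfloor$. Divide the nodes into consecutive intervals with lengths between $v$ and $2v$.

We claim that some two adjacent intervals together contain at least $\alpha v$ nodes from each of two different groups. Choose a most frequent label in each interval. If two adjacent intervals have different choices, the claim is clear. Otherwise one label is most frequent everywhere. Any other label has frequency at least $\alpha$ in some interval, and the claim follows.

Choose $T_1,T_2$ in these intervals with $h=\lfloor\alpha v/2\rfloor$. The Lipschitz condition gives (S10). By (S11), the gain is at least $cn\min(\sqrt d,1/\theta_0)$. This exceeds $C_0n$ for small $\theta_0$ and large $d$.

*Case (ii).* Each of the $K$ groups has at least $\alpha n/K$ nodes in some block. There are at most $K-1$ blocks, so two groups have this property for the same block. Choose $T$ in that block with $h=\lfloor\alpha n/(8K)\rfloor$. Then (S10) holds, and the gain is at least $cn\sqrt d$.

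*Case (iii).* Here $o(1)$ refers to $d\to\infty$. The hypothesis gives $a-b\le C\sqrt{d\log d}$, so $a\le2b$ for large $d$. Let $h=\lfloor n/\log^2d\rfloor$. If some block contains $h$ nodes from each of two groups, then (S11) gives a gain of at least $cn\sqrt d/\log^2d$.

Otherwise, each block has all but at most $Kh$ of its nodes in one group. Every group has more than $K^2h$ nodes, so this pairs the blocks bijectively with the groups. Name them accordingly. Take $T_1$ in the intersection of block $k$ and group $k$, and $T_2$ in the intersection of block $l$ and group $l$. Put
$$
u=\frac bm\sum_{j\notin T}\{1(e^*_j=l)-1(e^*_j=k)\}.
$$
Then $\mathbb EY_i\ge u-(a-b)$ on $T_1$ and $\mathbb EY_i\le u+(a-b)$ on $T_2$. Each variance is at least $(1-o(1))(a+b)$.

Let $Z$ be standard normal. By the Berry–Esseen theorem, both probabilities in Lemma 8 are at least
$$
\mathbb P\Big\{Z\ge(1+o(1))\sqrt{(1-\epsilon)\log d}+C\Big\}-\frac C{\sqrt d}\ \ge\ d^{-1/2+\epsilon/3}.
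$$
Moreover, $4h\Delta_T\le4h(a-b)/m\le\sqrt d$ for large $d$. Lemma 8 gives a gain of at least $cnd^{\epsilon/3}/\log^2d$, which exceeds $C_0n$. ∎

## A3 Proofs of the Corollaries

*Corollary 1.* Rearrange the bound in Theorem 1. Constant factors are absorbed into $d^C$, since $d\ge2$. ∎

*Corollary 2.* Let $U_{ik}$ be independent and uniform on $[0,1]$, and put $\hat e_i=\arg\max_k(f_{ik}+U_{ik})$. If $f$ outputs $e$, then $\hat e=e$ almost surely.

The label $\hat e_i$ can change only if the order of two of the perturbed entries changes. Each difference $U_{ik}-U_{il}$ has density at most one. Hence
$$
s\le K\,\mathbb E\|f(A+ij)-f(A)\|_1\le C\sqrt{n\,\mathbb E\|f(A+ij)-f(A)\|_F^2},
$$
where $\|\cdot\|_1$ is the entrywise norm.

Let $\partial_{ij}f$ be the difference between the values of $f$ at $A_{ij}=1$ and at $A_{ij}=0$. Expanding $f$ in the orthogonal product basis gives
$$
\sum_{i<j}P_{ij}(1-P_{ij})\,\mathbb E\|\partial_{ij}f\|_F^2\le r\,\mathbb E\|f\|_F^2 .
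$$
For each fixed pair, $\mathbb E\|f(A+ij)-f(A)\|_F^2=(1-P_{ij})\mathbb E\|\partial_{ij}f\|_F^2$. By (A), the average over pairs is at most $C\beta r/d$. Thus $s+1\le C\sqrt{n\beta r}$, and Theorem 1 applies. ∎

*Corollary 3.* Adding $ij$ can change only the labels of nodes within distance $T$ of $i$ or $j$ in $A$. The expected number of such nodes is at most $2\sum_{r\le T}d^r\le4d^T$. Apply Corollary 1. ∎
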